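# Minimax Estimation of Convex Value Functions from One Path: Evaluation, Stopping and Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a Lipschitz convex value function on $[0,1]^d$ can be estimated from $N$ consecutive transitions of an arbitrary Markov chain. Let $H$ be the effective horizon. For policy evaluation and for optimal stopping, the minimax mean squared error along the path has exact order $(H^2/N)^{4/(d+4)}$. For optimal switching it has order $H^2N^{-4/(d+4)}$, up to a logarithmic factor in the lower bound. We assume no recurrence or mixing, and the Bellman operator need not preserve convexity. A one-path version of the fixed point projection of Mousavi and Glynn attains the first rate when $d\le3$. In every fixed dimension, a linear program of polynomial size attains the switching rate in mean absolute error.

## 1 Introduction

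Mousavi and Glynn (2013) proposed estimating the discounted value function of a Markov chain by fitting convex functions to a simulated path. Their main result, Theorem 5.2 of their paper, concerns the fixed point projection method for a fixed policy. It assumes a bounded state space, a known Lipschitz constant, a positive Harris recurrent chain, and two independent copies of every transition. It bounds the mean squared error along the path by a term that is geometric in the number of iterations, plus a remainder that vanishes as $N\to\infty$. No rate is given for the remainder. Their application is a switching problem, to which the theorem applies only after a policy has been fixed.

We find the best possible order of the error, both for a fixed policy and for optimal value functions. Write $\gamma=e^{-\alpha}$ for the discount factor and $H=1/(1-\gamma)$.

| Problem | Minimax mean squared error | Path length for error $\eta$ |
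|---|---|---|
| Evaluation and optimal stopping | $(H^2/N)^{4/(d+4)}$ | $H^2\eta^{-(d+4)/2}$ |
| Optimal switching, up to logarithms | $H^2N^{-4/(d+4)}$ | $H^{2+d/2}\eta^{-(d+4)/2}$ |

Thus optimizing a stopping time costs only a constant factor, whereas with two operating modes the dimension enters the exponent of the horizon. The reason is that a slightly wrong stopping decision is paid for once, and a slightly wrong choice of mode is paid for in every period.

For convex regression with independent data, the minimax rate is $N^{-4/(d+4)}$. Least squares misses it for $d\ge5$ (Kur et al., 2024), and by a logarithmic factor for $d=4$ (Wang, 2026). Kur and Putterman (2022) attain it up to logarithms in polynomial time, using local constraints on simplices. Deb and Mukherjee (2024) allow mixing designs. These results involve no Bellman equation.

For a fixed policy, Lazaric et al. (2012) bound the error of linear methods along the path without mixing. We use their observation that the time shift is essentially nonexpansive in the empirical norm. Duan and Wainwright (2022) treat kernel methods under mixing, and van der Laan and Kallus (2025) treat fitted evaluation without Bellman completeness.

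For stopping, the contraction of the projected operator is due to Tsitsiklis and Van Roy (1999). Regression on realized payoffs is due to Longstaff and Schwartz (2001), and Zanger (2013) gives error bounds for independent paths over a finite horizon. For general control, Xie and Jiang (2021) compare candidate value functions in pairs, assuming realizability and a strong coverage condition. To our knowledge, neither the exact stopping rate nor the separation between stopping and switching appears in earlier work.

Our contributions are as follows.

i.) We give an explicit remainder for fixed point projection, for every chain and with one copy of each transition. The bound also covers stopping and mis-specification, and it is optimal for $d\le3$.

ii.) We attain the exact rate for evaluation and stopping in every dimension.

iii.) We prove that switching is harder by the factor $H^{2d/(d+4)}$, up to logarithms.

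iv.) We give a polynomial-time estimator for switching that requires convexity of the optimal value functions only.

There are three limitations. The switching bounds differ by a factor $\log^2N$. The estimators that are optimal in squared error for all $d$ search an exponentially large finite set. The linear program is analyzed in absolute error, and the degree of its polynomial size grows rapidly with $d$.

Section 2 sets up the problems and Section 3 defines the estimators. Section 4 collects the tools. Sections 5 and 6 prove the upper and lower bounds, and Section 7 gives extensions.

## 2 Formulation

Let $X$ be a Markov chain on a Borel subset of $[0,1]^d$, with arbitrary kernel $P$ and arbitrary initial law. Let $(\mathcal F_t)$ be its filtration. We observe $X_0,\dots,X_N$, and we know the rewards and $\gamma\in[0,1)$. For sequences, write
$$\langle a,b\rangle_N=\frac1N\sum_{t<N}a_tb_t,\qquad \|a\|_N^2=\langle a,a\rangle_N .$$
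A function $f$ is identified with the sequence $(f(X_t))$. Define
$$\mathcal C=\{f:\mathbb R^d\to\mathbb R\ \text{convex}:\ |f(0)|\le1,\ |f(x)-f(y)|\le\|x-y\|_1\}.$$
This is the class of Mousavi and Glynn with $K=1$ and a two-sided bound on $f(0)$. For general $K$, rescale the rewards; squared errors are then multiplied by $K^2$. Members of $\mathcal C$ are bounded on the cube by $B=d+1$. Put $\sigma=2B+2$. The constants $c,C$ depend only on $d$ and, for switching, on the number of modes.

By Bronshtein (1976), for $0<\varepsilon\le1$ there is an $\varepsilon$-net $\mathcal N(\varepsilon)\subset\mathcal C$ for the supremum norm on the cube with
$$\log|\mathcal N(\varepsilon)|\le C\varepsilon^{-d/2}.\tag{1}$$

**Evaluation and stopping.** Given a real running reward $r$ and a payoff $g$ with values in $[-\infty,B]$, let
$$Tf(x)=r(x)+\gamma\,\mathbb E[\max\{g,f\}(X_1)\mid X_0=x].$$
The continuation value solves $V^*=TV^*$. Policy evaluation is the case $g\equiv-\infty$.

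**Switching.** There are $m$ modes, with rewards $|r_{ij}(x,x')|\le1$. The value of committing to mode $i$ for the coming period is the bounded solution of
$$V_i^*(x)=\mathbb E\Big[\max_j\{r_{ij}(X_0,X_1)+\gamma V_j^*(X_1)\}\,\Big|\,X_0=x\Big].$$
A tolling contract with profits $\psi_i$ and switching costs $C_{ij}$ has $r_{ij}(x,x')=\psi_i(x)-\gamma C_{ij}(x')$. For $f=(f_1,\dots,f_m)$, define the residual
$$\delta_t^i(f)=\max_j\{r_{ij}(X_t,X_{t+1})+\gamma f_j(X_{t+1})\}-f_i(X_t).$$

**Assumption 2.1.** $V^*\in\mathcal C$. For switching, $V_i^*\in\mathcal C$ for every $i$.

Let $\mathcal R_{\rm eval}$, $\mathcal R_{\rm stop}$ and $\mathcal R_{\rm switch}$ denote the infimum over estimators of the supremum of $\mathbb E\|\hat V-V^*\|_N^2$ over all instances satisfying Assumption 2.1. For switching, $|\hat V-V^*|$ means $\max_i|\hat V_i-V_i^*|$. All minimizers below are chosen measurably.

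## 3 Estimation Methods

### 3.1 Fixed Point Projection on One Path

Start from any $\hat V_0\in\mathcal C$ and iterate
$$Y_t^\ell=r(X_t)+\gamma\max\{g,\hat V_\ell\}(X_{t+1}),\qquad \hat V_{\ell+1}\in\arg\min_{\phi\in\mathcal C}\|Y^\ell-\phi\|_N .\tag{2}$$
Each step is a quadratic program. Indeed, numbers $p_a$ are the values of a member of $\mathcal C$ at the nodes $x_a\in\{0,X_0,\dots,X_N\}$ exactly when the value at the origin lies in $[-1,1]$ and there are vectors $\zeta_a$ with
$$p_b\ge p_a+\zeta_a\cdot(x_b-x_a),\qquad\|\zeta_a\|_\infty\le1.\tag{3}$$
The function $\max_a\{p_a+\zeta_a\cdot(x-x_a)\}$ then interpolates them.

### 3.2 Pairwise Comparison

Given an antisymmetric statistic $S(f,h)$ on a finite set of candidates, choose
$$\hat V\in\arg\min_f\max_hS(f,h).\tag{4}$$
This selection principle comes from estimation by testing (Birgé, 2006; Baraud et al., 2017). We need a different statistic for each problem.

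**Stopping.** The candidates form $\mathcal N(\varepsilon)$, with $\varepsilon=(H^2/N)^{2/(d+4)}$ and $N\ge H^2$. Candidate $h$ continues at time $t$ when
$$\chi_t^h=\mathbf 1\{h(X_t)>g(X_t)+\varepsilon\}$$
equals one. This is modeled on the classical $\varepsilon$-optimal stopping rule (Shiryaev, 1978). The realized returns of $h$ are $R_N^h=0$ and
$$R_t^h=r(X_t)+\gamma\begin{cases}R_{t+1}^h,&\chi_{t+1}^h=1,\\ g(X_{t+1}),&\chi_{t+1}^h=0.\end{cases}$$
Set
$$a(f,h)=\big\langle(h-f)_+,\,R^h-\tfrac12(f+h)\big\rangle_N,\qquad S(f,h)=a(f,h)-a(h,f).\tag{5}$$
In each region, the candidate that predicts more is judged by what its own rule earns.

**Switching.** The candidates form $\mathcal N(\varepsilon)^m$, with $\varepsilon=N^{-2/(d+4)}$. For a pair $f,h$, let $i_t$ be the least index maximizing $|h_i-f_i|(X_t)$, and let $w_t=(h_{i_t}-f_{i_t})(X_t)$. Set
$$S(f,h)=\frac1N\sum_{t<N}w_t\big(\delta_t^{i_t}(f)+\delta_t^{i_t}(h)\big).\tag{6}$$

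### 3.3 Averaged Linear Program

The linear programming approach to dynamic programming minimizes over functions with nonpositive Bellman residuals (de Farias and Van Roy, 2003). Lakshminarayanan et al. (2018) relax it by averaging the constraints. We average over a dictionary of sets suited to convex functions.

Let $L=\lceil N^{1/(d+4)}\rceil$ and $J=(8d)^{4d}$. A *box* is a set $\{x:\|Ax-b\|_\infty\le1\}$, where the matrix $A$ and the vector $b$ have integer entries of size at most $40d^3L^2$. A *piece* is specified by a point $z\in\{0,\dots,L\}^d$ and boxes $P_1,\dots,P_p$, with $1\le p\le J$. Its underlying set and its cost are
$$E=([0,L]^d\cap P_1)\setminus(P_2\cup\dots\cup P_p),\qquad\kappa(E)=\sum_{q\le p}\big(|A_q|_1+|b_q-A_qz|_1\big).$$
Here $|\cdot|_1$ sums absolute entries. Different specifications count as different pieces. Since $\sum_{n\in\mathbb Z}e^{-|n|}<3$,
$$\sum_Ee^{-\kappa(E)}\le(L+1)^d\sum_{p\le J}3^{p(d^2+d)}\le CL^d.\tag{7}$$

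Write $t\in E$ when $t<N$ and $LX_t\in E$, and let $n(E)$ count these times. With $\varepsilon=L^{-2}$, solve
$$\begin{aligned}\min_{\phi\in\mathcal C^m,\ s\ge0}\quad&\sum_i\sum_{t<N}\phi_i(X_t)+\frac{2mH}{\varepsilon}\sum_{i,E}s_{iE}\\ \text{subject to}\quad&\varepsilon\sum_{t\in E}\delta_t^i(\phi)\le\tfrac12\sigma^2\varepsilon^2n(E)+\kappa(E)+s_{iE}\quad\text{for all }i,E.\end{aligned}\tag{8}$$
Each $\delta_t^i$ is a maximum of affine functions of the values of $\phi$. By (3), problem (8) is therefore a linear program. For fixed $d$ and $m$, its size is polynomial in $N$.

## 4 Empirical and Geometric Bounds

**Lemma 4.1.** *Let $\xi_t$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $|\xi_t|\le\sigma$. Let $z_t$ be $\mathcal F_t$-measurable. For $\lambda,x>0$,*
$$\mathbb P\Big(\sum_{t<N}z_t\xi_t>\frac{\lambda\sigma^2}2\sum_{t<N}z_t^2+\frac x\lambda\Big)\le e^{-x}.$$

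*Proof.* By Hoeffding's lemma, $\exp\sum_{t<n}(\lambda z_t\xi_t-\lambda^2\sigma^2z_t^2/2)$ is a supermartingale. Apply Markov's inequality. ∎

**Lemma 4.2.** *Suppose that a candidate $h^*$ satisfies $S(f,h^*)\ge D(f)-a$ for all candidates $f$, where $D\ge0$. Then the estimator (4) satisfies $D(\hat V)\le2a$.*

*Proof.* Antisymmetry gives $\max_hS(h^*,h)\le a$. Hence $D(\hat V)-a\le S(\hat V,h^*)\le a$. ∎

The next theorem explains the choice of dictionary. It partitions the domain according to which of several convex functions is nearly the largest, at bounded average cost per unit volume.

**Theorem 4.3.** *Let $F_0,\dots,F_m$ be convex and $L$-Lipschitz on $\mathbb R^d$ for the Euclidean norm. Then $[0,L]^d$ has a partition into pieces of total cost at most $CL^d$ such that, on each piece, one index $i$ satisfies $F_i\ge\max_jF_j-1$ throughout.*

The proof is in the Appendix.

## 5 Convergence of the Value Function Estimators

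Our main result is the following.

**Theorem 5.1.** *Let $\gamma\in[1/2,1)$. For all $d,N\ge1$,*
$$c\min\{1,(H^2/N)^{4/(d+4)}\}\le\mathcal R_{\rm eval}\le\mathcal R_{\rm stop}\le C\min\{1,(H^2/N)^{4/(d+4)}\}.$$
*For $m\ge2$ and $N\ge N_0(d)$,*
$$\frac{c}{\log^2N}\min\{1,H^2N^{-4/(d+4)}\}\le\mathcal R_{\rm switch}\le C\min\{1,H^2N^{-4/(d+4)}\}.$$

Every estimator with values in $\mathcal C$ has squared error at most $4B^2$. The other upper bounds are Theorems 5.4 and 5.5, and the lower bounds are Theorems 6.1 and 6.2. The upper bounds hold for every $\gamma\in[0,1)$.

We begin with the method closest to that of Mousavi and Glynn.

**Theorem 5.2.** *Let $N\ge H^2$, $\varepsilon=(H^2/N)^{2/(d+4)}$ and $k=\varepsilon^{-d/2}$. Fix any $f\in\mathcal C$; Assumption 2.1 is not needed. Put*
$$\Delta_N(f)=\sup_{\phi\in\mathcal C}\langle Tf-f,\phi-f\rangle_N,\qquad\beta_N=\varepsilon^2+\begin{cases}0,&d\le3,\\ HN^{-1/2}\log(eN),&d=4,\\ HN^{-2/d},&d\ge5.\end{cases}$$
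*With probability at least $1-Ce^{-k}$, the iterates (2) satisfy, for all $\ell$,*
$$\|\hat V_\ell-f\|_N^2\le\gamma^\ell\|\hat V_0-f\|_N^2+C\beta_N+2H\Delta_N(f).$$

*Proof.* Note that $H^2k/N=\varepsilon^2$. Let $e_\ell=\hat V_\ell-f$ and
$$\xi_t=r(X_t)+\gamma\max\{g,f\}(X_{t+1})-Tf(X_t).$$
These are martingale differences bounded by $\sigma$. We have $Y^\ell-f=\xi+(Tf-f)+v$, where $|v_t|\le\gamma|e_\ell(X_{t+1})|$. Shifting the time index gives
$$\langle v,e_{\ell+1}\rangle_N\le\tfrac\gamma2\big(\|e_\ell\|_N^2+4B^2/N+\|e_{\ell+1}\|_N^2\big).$$
Define
$$\Xi=\sup_{\phi\in\mathcal C}\Big\{\langle\xi,\phi-f\rangle_N-\frac{\|\phi-f\|_N^2}{2H}\Big\}\ge0.$$
The projection inequality $\|e_{\ell+1}\|_N^2\le\langle Y^\ell-f,e_{\ell+1}\rangle_N$ now yields
$$\|e_{\ell+1}\|_N^2\le\gamma\|e_\ell\|_N^2+2\Xi+2\Delta_N(f)+4B^2/N.$$
Since $H/N\le\varepsilon^2$, it remains to show $H\Xi\le C\beta_N$.

We use chaining with a quadratic offset, as in Rakhlin and Sridharan (2014). Let $\varepsilon_j=2^{-j}\varepsilon$ and $k_j=\varepsilon_j^{-d/2}$. Let $\phi_j$ be a point of $\mathcal N(\varepsilon_j)$ nearest to $\phi$, and let $j_*$ be the least $j\ge0$ with $\varepsilon_j\le N^{-2/d}$.

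Apply Lemma 4.1, (1) and a union bound. Outside an event of probability $\sum_je^{-k_j}\le Ce^{-k}$, for every $\phi\in\mathcal C$,
$$\langle\xi,\phi_0-f\rangle_N\le\frac{\|\phi_0-f\|_N^2}{4H}+\frac{CHk}N,\qquad\langle\xi,\phi_j-\phi_{j-1}\rangle_N\le C\varepsilon_j\sqrt{k_j/N}\quad(j\ge1).$$
The first bound uses $\lambda=1/(2\sigma^2H)$. The second uses $|\phi_j-\phi_{j-1}|\le3\varepsilon_j$ and $\lambda=\sqrt{k_j/N}/\varepsilon_j$. Also $\|\phi-f\|_N^2\ge\frac12\|\phi_0-f\|_N^2-\varepsilon^2$. Therefore
$$H\Xi\le C\varepsilon^2+CHN^{-1/2}\sum_{j=1}^{j_*}\varepsilon_j^{1-d/4}+\sigma HN^{-2/d}.$$
The middle term is at most $C\varepsilon^2$ for $d\le3$, at most $CHN^{-1/2}\log(eN)$ for $d=4$, and at most $CHN^{-2/d}$ for $d\ge5$. Finally, $HN^{-2/d}\le\varepsilon^2$ when $d\le4$. ∎

**Remark 5.3.** Under Assumption 2.1, $\Delta_N(V^*)=0$. As $e^{-k}\le C\varepsilon^2$, after $H\log N$ iterations the risk is at most $C\beta_N$. This is minimax optimal for $d\le3$.

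Theorem 5.2 also gives the mis-specified conclusion of Mousavi and Glynn. Suppose that $X$ is positive Harris with invariant law $\pi$, that $r\in L^2(\pi)$, and that the projected Bellman solution $\bar V$ belongs to $\mathcal C$. Then $\langle T\bar V-\bar V,\phi-\bar V\rangle_\pi\le0$ for all $\phi\in\mathcal C$. The ergodic theorem, applied to $|T\bar V-\bar V|$ and to finite nets, gives $\Delta_N(\bar V)\to0$ almost surely. The probabilities $Ce^{-k}$ are summable in $N$, so the remainder tends to zero almost surely.

**Theorem 5.4.** *Under Assumption 2.1, for every $d$ and $N\ge H^2$, the stopping estimator (4), (5) satisfies*
$$\mathbb E\|\hat V-V^*\|_N^2\le C(H^2/N)^{4/(d+4)}.$$

*Proof.* Let $k=\varepsilon^{-d/2}$, and let $\xi_t$ be as in the previous proof with $f=V^*$. Fix a candidate $h$, and put $D_t=R_t^h-V^*(X_t)$. The Bellman equation gives
$$D_t=\xi_t+\gamma\chi^h_{t+1}D_{t+1}-\gamma q_{t+1},\qquad q_t=\begin{cases}(g-V^*)_+(X_t),&\chi_t^h=1,\\ (V^*-g)_+(X_t),&\chi_t^h=0.\end{cases}$$
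Let $\Gamma_{t,s}=\gamma^{s-t}\chi^h_{t+1}\cdots\chi^h_s$, with $\Gamma_{t,t}=1$. Solving the recursion,
$$R^h-V^*=\eta^h-Q^h+b^h,\tag{9}$$
where
$$\eta_t^h=\sum_{s=t}^{N-1}\Gamma_{t,s}\xi_s,\qquad Q_t^h=\gamma\sum_{s=t}^{N-1}\Gamma_{t,s}q_{s+1}\ge0,\qquad|b_t^h|\le B\gamma^{N-t}.$$
In particular, $\|b^h\|_N^2\le B^2H/N\le B^2\varepsilon^2$.

Choose a candidate $h^*$ within $\varepsilon$ of $V^*$. Whenever it continues, $V^*>g$, so $q_t=0$. Whenever it stops, $q_t\le2\varepsilon$. Only the first stop after $t$ contributes to $Q_t^{h^*}$. Hence
$$0\le Q^{h^*}\le2\varepsilon,\tag{10}$$
with no factor of $H$.

For a fixed function $w$, we have $N\langle w,\eta^h\rangle_N=\sum_sz_s\xi_s$, where $z_s=\sum_{t\le s}\Gamma_{t,s}w(X_t)$. This weight is $\mathcal F_s$-measurable, and Young's convolution inequality gives $\sum_sz_s^2\le H^2N\|w\|_N^2$. By Lemma 4.1 with $\lambda=1/(4\sigma^2H^2)$, with probability at least $1-2e^{-x}$,
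$$|\langle w,\eta^h\rangle_N|\le\tfrac18\|w\|_N^2+4\sigma^2H^2x/N.$$

For each candidate $f$, put $w_+=(h^*-f)_+$ and $w_-=(f-h^*)_+$. Apply the last bound to the pairs $(w_+,h^*)$ and $(w_-,f)$, with $x=Ck$. With probability at least $1-e^{-k}$ it holds for all these pairs, and its last term is at most $C\varepsilon^2$. On that event, (9) and (10) give
$$a(f,h^*)=\tfrac12\|w_+\|_N^2+\langle w_+,R^{h^*}-h^*\rangle_N\ge\tfrac14\|w_+\|_N^2-C\varepsilon^2 .$$
Since $w_-\ge0$ and $Q^f\ge0$, we also have
$$a(h^*,f)=-\tfrac12\|w_-\|_N^2+\langle w_-,R^f-h^*\rangle_N\le-\tfrac14\|w_-\|_N^2+C\varepsilon^2 .$$
In both lines we used $C\varepsilon\|w\|_N\le\frac18\|w\|_N^2+C'\varepsilon^2$.

Thus $S(f,h^*)\ge\frac14\|f-h^*\|_N^2-C\varepsilon^2$ for all $f$. Lemma 4.2 gives $\|\hat V-V^*\|_N^2\le C\varepsilon^2$. The exceptional event contributes at most $4B^2e^{-k}\le C\varepsilon^2$ to the expectation. ∎

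**Theorem 5.5.** *Under Assumption 2.1, the switching estimator (4), (6) satisfies*
$$\mathbb E\big\|\max_i|\hat V_i-V_i^*|\big\|_N^2\le CH^2N^{-4/(d+4)}.$$

*Proof.* Here $k=\varepsilon^{-d/2}=N\varepsilon^2$. The residuals $\xi_t^i=\delta_t^i(V^*)$ are martingale differences bounded by $\sigma$. Choose $h^*$ within $\varepsilon$ of $V^*$ in every mode, so that $|\delta_t^i(h^*)-\xi_t^i|\le2\varepsilon$.

For the pair $(f,h^*)$, we have $|\delta_t^{i_t}(f)-\delta_t^{i_t}(h^*)-w_t|\le\gamma|w_{t+1}|$. It follows that
$$\frac1N\sum_{t<N}w_t\big(\delta_t^{i_t}(f)-\delta_t^{i_t}(h^*)\big)\ge\frac{\|w\|_N^2}H-\frac{2B^2}N .$$
Both $w_t$ and $i_t$ are $\mathcal F_t$-measurable. Apply Lemma 4.1 with $\lambda=1/(4\sigma^2H)$, and use $4\varepsilon|w_t|\le w_t^2/(4H)+16H\varepsilon^2$. With probability at least $1-e^{-k}$, for all $f$,
$$\frac2N\sum_{t<N}w_t\delta_t^{i_t}(h^*)\ge-\frac{\|w\|_N^2}{2H}-CH\varepsilon^2 .$$
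Adding the two displays gives $S(f,h^*)\ge\|w\|_N^2/(2H)-CH\varepsilon^2$. Since $|w_t|=\max_i|f_i-h_i^*|(X_t)$, Lemma 4.2 completes the proof as before. ∎

**Theorem 5.6.** *Under Assumption 2.1, every solution $(\hat\phi,\hat s)$ of the linear program (8) satisfies*
$$\mathbb E\,\frac1N\sum_{t<N}\sum_i|\hat\phi_i-V_i^*|(X_t)\le CHN^{-2/(d+4)}.$$

*Proof.* Define
$$Z_{iE}^\pm=\Big(\pm\varepsilon\sum_{t\in E}\xi_t^i-\tfrac12\sigma^2\varepsilon^2n(E)-\kappa(E)\Big)_+,\qquad Z^\pm=\sum_{i,E}Z_{iE}^\pm .$$
Lemma 4.1 with $\lambda=\varepsilon$ gives $\mathbb EZ_{iE}^\pm\le e^{-\kappa(E)}$. By (7), $\mathbb EZ^\pm\le CL^d$.

Put $e_i=V_i^*-\hat\phi_i$, $e_0=0$, $u=\max_{0\le i\le m}e_i$ and $\hat S=\sum_{i,E}\hat s_{iE}$. The point $(V^*,(Z_{iE}^+))$ is feasible, so optimality gives
$$-\sum_i\sum_{t<N}e_i(X_t)\le\frac{2mH}\varepsilon(Z^+-\hat S).\tag{11}$$

We next bound $u$. Each function $e_i+\sum_j\hat\phi_j$, $0\le i\le m$, is a sum of $m$ members of $\mathcal C$. Apply Theorem 4.3 to
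$$F_i(y)=\frac{L^2}{m\sqrt d}\Big(e_i+\sum_j\hat\phi_j\Big)(y/L).$$
We obtain a partition of total cost at most $CL^d$. Each piece $E$ has a label $i$ such that $e_i(X_t)\ge u(X_t)-m\sqrt d\,\varepsilon$ for $t\in E$.

Suppose that $i\ge1$. Since $\hat\phi_j\ge V_j^*-u$ for all $j$,
$$\delta_t^i(\hat\phi)\ge\xi_t^i+e_i(X_t)-\gamma u(X_{t+1}).$$
Combining this with the constraint in (8) and the definition of $Z_{iE}^-$ gives
$$\sum_{t\in E}\big(u(X_t)-\gamma u(X_{t+1})\big)\le C\varepsilon n(E)+\frac{2\kappa(E)+\hat s_{iE}+Z_{iE}^-}\varepsilon .$$
For label $0$, the left side is at most $C\varepsilon n(E)$, because $u\ge0$.

Now sum over the partition. Every time $t<N$ occurs exactly once, so the left sides telescope, and
$$\frac1H\sum_{t<N}u(X_t)\le2B+C\varepsilon N+\frac{CL^d+\hat S+Z^-}\varepsilon .\tag{12}$$
Finally, $\sum_i|e_i|\le-\sum_ie_i+2mu$. When we insert (11) and (12), the terms in $\hat S$ cancel:
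$$\sum_{t<N}\sum_i|e_i|(X_t)\le CH\Big(\varepsilon N+\frac{L^d+Z^++Z^-}\varepsilon\Big).$$
Take expectations and use $L^d/\varepsilon=\varepsilon L^{d+4}\le2^{d+4}\varepsilon N$. ∎

## 6 Lower Bounds

Both constructions use the state space $[0,1)^d$. Write a state as $(u,s)$, with $u\in U=[0,\frac12)\times[0,1)^{d-1}$ and $s=\pm1$. The pair $(u,-1)$ is the point $u$, and $(u,1)$ is its translate by $1/2$ in the first coordinate. The initial state is uniform.

For even $M$, tile $U$ by $k=M^d/2$ cubes of side $1/M$. Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$. Let $\psi_j$ be its copy on cube $j$, with the argument rescaled. For $\omega\in[-1,1]^k$, put
$$V_0(x)=\frac{|x|^2}{8d},\qquad\theta_\omega(u)=b\sum_j\omega_j\psi_j(u).$$
Suppose $b\le c_1M^{-2}$, with $c_1=c_1(d)$ small. Then $V_0+\theta_\omega$ has a nonnegative Hessian and partial derivatives bounded by one on the cube, and it vanishes at the origin. The supremum of its tangent planes extends it to a member of $\mathcal C$.

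Each kernel below dominates a multiple of Lebesgue measure. The chains are therefore positive Harris recurrent with full support, as Mousavi and Glynn require.

**Theorem 6.1.** *For $\gamma\ge1/2$,*
$$\mathcal R_{\rm eval}\ge c\min\{1,(H^2/N)^{4/(d+4)}\}.$$
*This remains true if the estimator also receives a second independent copy of every transition.*

*Proof.* Let $M$ be the least even integer with $M^{d+4}\ge N/H^2$, and take $b=c_1M^{-2}$. Put
$$D(u)=\tfrac12\big(V_0(u,1)-V_0(u,-1)\big)\ge\frac1{64d},\qquad\mu_\omega(u)=\frac{(1-\gamma^2)\theta_\omega(u)}{\gamma^2D(u)} .$$
Then $|\mu_\omega|\le512d\,|\theta_\omega|/H\le1/2$ for small $c_1$.

Under $P_\omega$, the chain restarts uniformly with probability $1-\gamma$. Otherwise it keeps $u$ and draws a new sign with mean $\mu_\omega(u)$. Use the common reward $r=V_0-\gamma P_0V_0$. As $\theta_\omega$ has integral zero,
$$r+\gamma P_\omega(V_0+\theta_\omega)=V_0+\gamma^2(\mu_\omega D+\theta_\omega)=V_0+\theta_\omega .$$
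The value function is thus $V_0+\theta_\omega$.

Give $\omega$ the uniform prior on $\{\pm1\}^k$. Reveal to the estimator the record $\mathcal U$ of all restarts and $u$-coordinates, whose law does not depend on $\omega$. Let $a_j=b^2\sum_{t<N}\psi_j(u_t)^2$, and let $m_j$ be the posterior mean of $\omega_j$. The Bayes risk equals
$$\frac1N\sum_j\mathbb E\big[a_j(1-m_j^2)\big].$$

Given $\mathcal U$ and $\omega$, the observed signs are independent. Flipping $\omega_j$ produces a Kullback–Leibler divergence of at most $Ca_j/H^2$, with one copy or with two. By convexity, the same bound holds for the conditional mutual information between $\omega_j$ and the data. Pinsker's inequality then gives $\mathbb E[m_j^2\mid\mathcal U]\le Ca_j/H^2$.

Write $\psi_{(2)}=\int\psi^2\le1$. We have $\mathbb Ea_j=b^2\psi_{(2)}N/k$. The sequence $\psi_j(u_t)^2$ has autocorrelation $\gamma^{|t-t'|}$, so $\operatorname{Var}a_j\le2NHb^4\psi_{(2)}/k$. Hence
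$$\frac{\mathbb Ea_j^2}{H^2\,\mathbb Ea_j}\le\frac{b^2N}{kH^2}+\frac{2b^2}H\le4c_1^2 .$$
For small $c_1$, the Bayes risk is at least $\frac1{2N}\sum_j\mathbb Ea_j=b^2\psi_{(2)}/2$. This has the stated order. ∎

For switching, we hide in the value function the $L^1$ norm of an unknown function, multiplied by $H$. We then use the moment-matching method of Lepski et al. (1999), in the following form (Cai and Low, 2011, Lemma 1, together with Bernstein's theorem on approximating $|x|$). For every even $q\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments through order $q$ and
$$\tau:=\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c/q.\tag{13}$$

**Theorem 6.2.** *Let $\gamma\ge1/2$, $m\ge2$ and $N\ge N_0(d)$. For every estimator, there is a switching instance satisfying Assumption 2.1 for which*
$$\mathbb E\,\frac1N\sum_{t<N}\max_i|\hat V_i-V_i^*|(X_t)\ge\frac c{\log N}\min\{1,HN^{-2/(d+4)}\}.$$

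By Jensen's inequality, this implies the switching lower bound in Theorem 5.1. It also shows that Theorem 5.6 is optimal up to one logarithm whenever its bound is nontrivial.

*Proof.* It suffices to use two modes $i=\pm1$, since further modes can duplicate them. Let $M$ be the least even integer with $M^{d+4}\ge N$, and take $b=c_1\min\{M^{-2},H^{-1}\}$.

At each step, draw $u_{t+1}$ uniformly, and independently draw $s_{t+1}$ with mean $\theta_\omega(u_t)$. For $x'=(u',s')$, use the rewards
$$r_{ij}(x,x')=V_0(x)-\gamma V_0(x')+is'/2.$$
Substitution in the Bellman equation shows that
$$V_i^*=V_0+\frac i2\theta_\omega+\Lambda_\omega,\qquad\Lambda_\omega=\frac{\gamma Hb\int|\psi|}2\cdot\frac1k\sum_j|\omega_j| .$$
Since $0\le\Lambda_\omega\le c_1/2$, both functions belong to $\mathcal C$. The path average of $\frac12(\hat V_1+\hat V_{-1})-V_0$ estimates $\Lambda_\omega$, with error at most the loss in the theorem. It is therefore enough to bound the error of estimating $\Lambda_\omega$ from below.

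Take $q=2\lceil\log N\rceil$ and the priors $\nu_0^{\otimes k}$, $\nu_1^{\otimes k}$. Condition on the $u$-path, and let $I_j=\{t<N:u_t\text{ lies in cube }j\}$. Under either prior, the blocks $(s_{t+1})_{t\in I_j}$ are independent. With respect to fair signs, block $j$ has density
$$\sum_{A\subset I_j}b^{|A|}\Big(\int x^{|A|}\,d\nu\Big)\prod_{t\in A}s_{t+1}\psi_j(u_t),\qquad\nu\in\{\nu_0,\nu_1\}.$$
The products of signs are orthonormal, and the terms with $|A|\le q$ agree under the two priors. The total variation distance for block $j$ is therefore at most
$$\Big(\sum_{\ell>q}b^{2\ell}\binom{|I_j|}\ell\Big)^{1/2}.$$
Now $\mathbb E\binom{|I_j|}\ell\le(N/k)^\ell/\ell!$ and $b^2N/k\le2c_1^2\le1$. Summing over blocks and averaging over the $u$-path, the two laws of the data are within total variation $k/\sqrt{q!}$. This is at most $1/4$ for $N\ge N_0(d)$.

By Chebyshev's inequality and (13), under each prior $k^{-1}\sum_j|\omega_j|$ is within $\tau/4$ of its mean with probability at least $1-Cq^2/k$. This is at least $7/8$ after enlarging $N_0(d)$.

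Test between the priors by comparing an estimate of $\Lambda_\omega$ with the midpoint of its two prior means. The two error probabilities sum to at least $3/4$. Hence, under one of the priors, the estimate errs by at least $\gamma Hb\tau\int|\psi|/8$ with probability at least $1/4$. This is the required bound. ∎

## 7 Extensions

**Monotonicity.** All upper bounds remain valid when $\mathcal C$ is replaced by its nondecreasing members, provided that the target belongs to this subclass. One takes nets inside the subclass and adds $\zeta_a\ge0$ to (3).

**Error under the stationary law.** Mixing is needed only to pass from the observed path to unobserved states. We use a spectral argument of the type in Lezaud (1998).

**Proposition 7.1.** *Suppose that $X$ is stationary with law $\pi$, and that for some $\rho\in(0,1]$, $\operatorname{Var}_\pi(Pf)\le(1-\rho)\operatorname{Var}_\pi f$ for all $f\in L^2(\pi)$. Then*
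$$\mathbb E\sup_{f,h\in\mathcal C}\big(\|f-h\|_\pi^2-16\|f-h\|_N^2\big)_+\le C(\rho N)^{-4/(d+4)}.$$

Consequently, if $1/\rho\le H^2$, the risk bounds of Theorems 5.4 and 5.5 also hold in $L^2(\pi)$.

*Proof.* Let $v$ be a function with values in $[0,1]$, and put $\lambda=\rho/3$. For $\|f\|_\pi=1$, set $y=e^{-\lambda v}f$. Then
$$\|y\|_\pi^2+2\lambda\pi(vy^2)\le1,\qquad\|Py\|_\pi^2\le\|y\|_\pi^2-\rho\operatorname{Var}_\pi y.$$
Also $\pi(v)\pi(y)^2\le2\pi(vy^2)+2\operatorname{Var}_\pi y$, so that
$$\pi(v)\|y\|_\pi^2\le2\pi(vy^2)+3\operatorname{Var}_\pi y.$$
Combining these with $\|Py\|_\pi\le\|y\|_\pi$ gives $(1+\lambda\pi(v))\|Py\|_\pi^2\le1$. The operator $f\mapsto P(e^{-\lambda v}f)$ thus has norm at most $e^{-\lambda\pi(v)/4}$. Therefore
$$\mathbb E\exp\Big(\lambda N\pi(v)/4-\lambda\sum_{t<N}v(X_t)\Big)\le1 .$$

We may assume $\rho N\ge1$. Take $\varepsilon=(\rho N)^{-2/(d+4)}$ and $k=\varepsilon^{-d/2}$. Apply the last inequality to $v=(f-h)^2/(4B^2)$ for each pair in $\mathcal N(\varepsilon)$. With probability at least $1-e^{-k}$, all these pairs satisfy $\|f-h\|_\pi^2\le4\|f-h\|_N^2+C\varepsilon^2$. Approximation by the net, and boundedness on the exceptional event, finish the proof. ∎

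## Appendix: Proof Details

*Proof of Theorem 4.3.* The argument is a functional form of covering by Macbeath regions (Abdelkader and Mount, 2018), with the regions counted by volume in the dual space (Arya et al., 2023). We need a disjoint partition with controlled description cost, so we give the full construction.

Let $F=\max_iF_i$ and $G(x)=F(x)+|x|^2/2$. Define
$$\Phi_x(p)=\sup_y\{G(x)+p\cdot(y-x)-G(y)\},\qquad D(x)=\{p:\Phi_x(p)\le1\}.$$
The function $\Phi_x$ is finite, convex and nonnegative, and it vanishes on $\partial G(x)$. Strong convexity gives $\Phi_x(p)\le|p-p_0|^2/2$ for $p_0\in\partial G(x)$. Testing with $|y-x|=1$ gives $\Phi_x(p)\ge|p-x|-L-1/2$. Thus $D(x)$ contains a unit ball and lies in the ball of radius $3L$ about $x$. Its width defines a norm
$$\|v\|_x=\max_{p,p'\in D(x)}(p-p')\cdot v,\qquad2|v|\le\|v\|_x\le6L|v| .$$

We use two facts. First,
$$\Phi_y(p)-\Phi_x(p)=G(y)-G(x)-p\cdot(y-x).\tag{14}$$
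Second, shrinking toward $p_0\in\partial G(x)$ shows that, for $a\ge1$,
$$\Phi_x(p)\le a\ \text{ and }\ \Phi_x(p')\le a\quad\Longrightarrow\quad(p-p')\cdot v\le a\|v\|_x .\tag{15}$$

**Step 1: nearby points.** Suppose $\|y-x\|_x\le1/2$. By (14) and (15), for every $p$,
$$\Phi_x(p)\le\Phi_y(p)+(p-p_0)\cdot(y-x)\le\Phi_y(p)+\tfrac12\max\{1,\Phi_x(p)\}.$$
Hence $\Phi_x\le2$ on $D(y)$, and every $p_1\in\partial G(y)$ lies in $D(x)$. For $p\in D(x)$, it follows that
$$G(y)-G(x)-p\cdot(y-x)\le(p_1-p)\cdot(y-x)\le\tfrac12.$$
In particular, $\Phi_y\le3/2$ on $D(x)$. We conclude from (15) that
$$\tfrac12\|\cdot\|_x\le\|\cdot\|_y\le2\|\cdot\|_x.\tag{16}$$
Choose $i$ with $F_i(x)=F(x)$, and choose $\zeta\in\partial F_i(x)\subset\partial F(x)$. Taking $p=x+\zeta$ above gives
$$F(y)\le F(x)+\zeta\cdot(y-x)+\tfrac12\le F_i(y)+\tfrac12 .\tag{17}$$

**Step 2: dual cores.** Let $\mathbb B$ be the Euclidean unit ball. John's theorem provides a point $p_x$ and a positive definite matrix $M_x$ such that
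$$p_x+M_x\mathbb B\subset D(x)\subset p_x+dM_x\mathbb B.$$
Consequently $2|M_xv|\le\|v\|_x\le2d|M_xv|$, and the eigenvalues of $M_x$ lie in $[1/d,3L]$.

Put $W(x)=p_x+\frac12M_x\mathbb B$. Say that $y$ is *close to* $x$ if $\|y-x\|_x\le8d$ and $\|\cdot\|_y\le10d\|\cdot\|_x$. We claim that this holds whenever $W(x)$ and $W(y)$ share a point $p$.

For $p'\in D(x)$, (14) gives
$$\Phi_y(p')=\Phi_x(p')+\Phi_y(p)-\Phi_x(p)-(p'-p)\cdot(y-x).\tag{18}$$
Thus $(p'-p)\cdot(y-x)\le2$. Since $p+\frac12M_x\mathbb B\subset D(x)$, we get $|M_x(y-x)|\le4$, and so $\|y-x\|_x\le8d$. Returning to (18), we find $\Phi_y\le2+8d\le10d$ on $D(x)$. By (15), $\|\cdot\|_x\le10d\|\cdot\|_y$. Exchanging $x$ and $y$ proves the claim.

**Step 3: a net.** Let $\rho=1/(24d^2)$. Choose $y_1,y_2,\dots\in[0,L]^d$ successively, with $\|y_j-y_i\|_{y_i}>\rho$ for $i<j$, for as long as possible. The process stops because $\|v\|_x\le6L|v|$. The sets $\{x:\|x-y_i\|_{y_i}\le\rho\}$ then cover $[0,L]^d$.

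The net points close to $y_i$ lie in a ball of radius $8d$ for $\|\cdot\|_{y_i}$, and they are $\rho/(10d)$-separated in that norm. By volume, there are at most $(1+3840d^4)^d\le J$ of them.

Step 2 now shows that each point belongs to at most $J$ of the sets $W(y_i)$. All these sets lie in a ball of radius $(3+\sqrt d)L$. Writing $M_i=M_{y_i}$, we obtain $\sum_i\det M_i\le CL^d$. The eigenvalues are at least $1/d$, so
$$\sum_i\|M_i\|_{\rm op}\le d^{d-1}\sum_i\det M_i\le CL^d.\tag{19}$$

**Step 4: boxes.** Round $12d^2M_i$ entrywise to an integer matrix $A_i$, and round $A_iy_i$ to an integer vector $b_i$. All entries are at most $40d^3L^2$ in size. The rounding error of the matrix has operator norm at most $d/2$, so
$$6d^2|M_iv|\le|A_iv|\le24d^2|M_iv| .$$
The box $P_i=\{x:\|A_ix-b_i\|_\infty\le1\}$ therefore satisfies
$$\{x:\|x-y_i\|_{y_i}\le\rho\}\subset P_i\subset\{x:\|x-y_i\|_{y_i}\le\tfrac12\}.$$
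The boxes cover $[0,L]^d$. By (17), on each box one function $F_a$ is within $1/2$ of $F$.

**Step 5: pieces.** Suppose that $P_i$ and $P_j$ meet. Applying (16) at a common point shows that the norms at $y_i$ and $y_j$ agree within a factor of $4$, and that $\|y_j-y_i\|_{y_i}\le5/2$. Thus $y_j$ is close to $y_i$. Each box therefore meets at most $J$ boxes, itself included.

Define
$$E_i=([0,L]^d\cap P_i)\setminus\bigcup\{P_j:j<i,\ P_j\cap P_i\ne\emptyset\},$$
and take its base point $z_i$ to be an integer point nearest to $y_i$. The nonempty $E_i$ are pieces, and they partition $[0,L]^d$.

For every box $P_j$ used in $E_i$, we have $|y_j-z_i|\le2+\sqrt d$. Its contribution to the cost is therefore
$$|A_j|_1+|b_j-A_jz_i|_1\le C\|M_j\|_{\rm op}.$$
Each box is used at most $J$ times, so (19) bounds the total cost by $CL^d$. ∎
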